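# Localized eigenfunctions for the Metropolis algorithm on Lipschitz domains

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider the Metropolis operator with small step $h$ on a bounded Lipschitz domain of $\mathbb R^d$, for a density bounded above and below. We show that an eigenfunction with eigenvalue $1-h^2\Lambda$ near $1$ satisfies $\|u\|_\infty\le C(1+\Lambda)^{d/4}\|u\|_2$. A bound by a power of $\Lambda$ was conjectured by Diaconis, Lebeau and Michel. Our main result is that for $d\ge2$ this bound cannot be improved, even for the uniform density. Every smooth bounded domain has arbitrarily small Lipschitz deformations with infinitely many Neumann eigenfunctions that are each concentrated within a bounded number of wavelengths of a point.

## 1 Introduction and results

Fix a bounded connected open set $\Omega\subset\mathbb R^d$ which is locally the region above a Lipschitz graph, and a measurable probability density $\rho$ on $\Omega$ with $0<m\le\rho\le M$. Write $\varphi$ for the uniform probability density on the unit ball. The Metropolis operator with step $h$ is

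$$T_hu(x)=m_h(x)u(x)+\int_\Omega K_h(x,y)u(y)\,dy,\qquad K_h(x,y)=h^{-d}\varphi\Big(\frac{x-y}h\Big)\min\Big(\frac{\rho(y)}{\rho(x)},1\Big),\tag{1.1}$$

where $m_h(x)=1-\int_\Omega K_h(x,y)\,dy$. It is self-adjoint on $L^2(\rho)$.

Diaconis, Lebeau and Michel [7] show that there are $h_0,\delta_0>0$, depending on $\Omega,m,M$, such that for $h\le h_0$ one has $m_h\le1-2\delta_0$ and the spectrum of $T_h$ in $[1-\delta_0,1]$ is discrete. For the solutions of

$$T_hu=(1-h^2\Lambda)u,\qquad 0\le\Lambda\le\delta_0h^{-2},\tag{1.2}$$

they obtain $\|u\|_\infty\le Ch^{-d/2}\|u\|_2$. In [7, Remark 1] they conjecture that a power of $\Lambda$ can replace the power of $h$. The lack of such a bound is their reason for using a Nash inequality to estimate total variation. We determine the best power.

It helps to look first at the ball with constant density. As $h\to0$, the solutions of (1.2) with bounded $\Lambda$ approach eigenfunctions of the Neumann Laplacian, $-\Delta u=\lambda u$, with $\lambda=2(d+2)\Lambda$. For the radial ones, $\|u\|_\infty/\|u\|_2$ is of order $\lambda^{(d-1)/4}$. By Grieser's extension [9] of Hörmander's estimate [10], no smooth domain gives faster growth. For Lipschitz domains the right exponent turns out to be $d/4$.

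**Theorem 1.1** *There are $h_0,C>0$, depending only on $\Omega,m,M$, such that for $h\in]0,h_0]$ every solution $u\in L^2(\Omega)$ of (1.2) satisfies*

$$\|u\|_p\le C(1+\Lambda)^{\frac d2(\frac12-\frac1p)}\|u\|_2,\qquad 2\le p\le\infty.\tag{1.3}$$

This is the easier half of the problem. To attain (1.3) at $p=\infty$, an eigenfunction has to keep a fixed part of its mass within a wavelength of one point. We measure concentration as follows.

**Definition 1** For a real nonzero $u\in L^2(\Omega)$, set
$$\operatorname{Var}(u)=\|u\|_2^{-2}\min_{x_0\in\mathbb R^d}\int_\Omega|x-x_0|^2u(x)^2\,dx.$$
A Neumann eigenvalue $\lambda>0$ of $\Omega$ is *$A$-localized* if $\lambda\operatorname{Var}(u)<A$ for every real eigenfunction $u$ with eigenvalue $\lambda$.

Our main result is the following.

**Theorem 1.2** *Let $d\ge2$, let $\Omega_0\subset\mathbb R^d$ be a smooth bounded domain, and let $\varepsilon\in]0,1/2]$.*

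(i) *There is a map $\Psi:\mathbb R^d\to\mathbb R^d$ with $\sup|\Psi-I|\le\varepsilon$ and $\operatorname{Lip}(\Psi-I)\le\varepsilon$ such that $\Psi(\Omega_0)$ is a Lipschitz domain with infinitely many $A$-localized Neumann eigenvalues. The constant $A$ depends only on $d$ and $\varepsilon$.*

(ii) *Let $\omega$ be any function with $\omega(\lambda)\to\infty$ as $\lambda\to\infty$. There is a $C^1$ map $\Psi$ with the same bounds such that the $C^1$ domain $\Psi(\Omega_0)$ has Neumann eigenvalues $\lambda_j\to\infty$ which are $\omega(\lambda_j)$-localized.*

(iii) *On every bounded $C^1$ domain, the Neumann eigenfunctions satisfy $\|u\|_\infty=o(\lambda^{d/4})\|u\|_2$.*

By Chebyshev's inequality, half of $\|u\|_2^2$ is carried by a ball of radius $(2\operatorname{Var}(u))^{1/2}$. Hölder's inequality then gives

$$\|u\|_p\ge c_d\operatorname{Var}(u)^{-\frac d2(\frac12-\frac1p)}\|u\|_2,\qquad 2\le p\le\infty.\tag{1.4}$$

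Thus the Sobolev bound $O(\lambda^{d/4})$ for Neumann eigenfunctions is optimal on Lipschitz domains, and $o(\lambda^{d/4})$ is optimal on $C^1$ domains. The examples carry over to the Markov chain.

**Theorem 1.3** *Let $\Omega$ be a domain given by Theorem 1.2(i), and let $\rho$ be constant. There are $c>0$, $\Lambda_j\to\infty$ and $h_j>0$ such that, for every $j$ and every $h\in]0,h_j]$, equation (1.2) has a nonzero solution with $|\Lambda-\Lambda_j|\le1$ and*

$$\|u\|_p\ge c(1+\Lambda)^{\frac d2(\frac12-\frac1p)}\|u\|_2,\qquad2\le p\le\infty.\tag{1.5}$$

The sequence $\Lambda_j$ may be very sparse, and we give no estimate of $h_j$.

Eigenfunction estimates for related walks on manifolds without boundary are in Lebeau and Michel [14, 15]. For operators with rough *coefficients*, strongly concentrated eigenfunctions and quasimodes are known from Davies [6], Smith and Sogge [18], Castro and Zuazua [4], and Koch, Smith and Tataru [13]. Those constructions confine the wave by altering the medium around it. In Theorem 1.2 the medium is homogeneous, the bound $\lambda^{(d-1)/4}$ holds on compact subsets, and the wave faces an open half-space. It has to be held by an almost flat wall. Jones and Steinerberger [11] study why Neumann eigenfunctions can localize near irregular boundaries. In the other direction, Christianson and Toth [5] prove non-concentration on piecewise smooth convex planar domains. We know of no earlier Lipschitz domain on which the order $\lambda^{d/4}$ is attained.

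Section 2 proves Theorem 1.1 by the truncation method of De Giorgi and Stampacchia [19].

Section 3 constructs one localized eigenfunction. Corrugated Neumann boundaries are known to guide surface waves [1, 2]. Following the idea of von Neumann and Wigner [16], we prescribe such a wave, with a decaying envelope, and solve for the operator, which here means solving for the boundary. The wave must not radiate at all. We cancel the radiation by moving the boundary, and the displacement is found from a transport equation along the gradient flow of the wave. The wave is continued, with small amplitude, over the whole boundary. This lets us correct errors everywhere and gives an exact eigenfunction.

Section 4 makes the localization stable and repeats it at infinitely many scales. Section 5 returns to the Metropolis operator.

## 2 A proof of Theorem 1.1

Constants in this section depend on $\Omega,m,M$. Set
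$$\mathcal E(u,v)=\langle(1-T_h)u,v\rangle_{L^2(\rho)}=\frac12\iint(u(x)-u(y))(v(x)-v(y))K_h(x,y)\rho(x)\,dx\,dy$$
and $\mathcal N(v)^2=\|v\|_2^2+h^{-2}\mathcal E(v,v)$. By [7, Lemma 2.2], for $h\le h_0$ every $v\in L^2(\Omega)$ can be written as $v_L+v_H$ with
$$\|v_L\|_{H^1}\le C\mathcal N(v),\qquad\|v_H\|_2\le Ch\,\mathcal N(v).$$

Suppose that $v$ vanishes outside a set $S$ of measure $s$. Fix $q>2$ with $\theta=d(\frac12-\frac1q)<1$. The inequalities of Hölder, Gagliardo–Nirenberg and Young give
$$\|v_L\|_{L^2(S)}\le Cs^{\theta/d}\mathcal N(v)^\theta\|v_L\|_2^{1-\theta}\le Cs^{1/d}\mathcal N(v)+\tfrac12\|v_L\|_2 .$$
Together with the bound on $v_H$, this yields

$$\|v\|_2\le C(s^{1/d}+h)\mathcal N(v).\tag{2.1}$$

Let $u$ solve (1.2). We may assume that $u$ is real and $\|u\|_2=1$. Put $s(t)=|\{|u|>t\}|$. Since $1-h^2\Lambda-m_h\ge\delta_0$, we have $|u(x)|\le\delta_0^{-1}\int K_h(x,y)|u(y)|\,dy$. Hence $u$ is bounded, and
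$$\|u\|_\infty\le\delta_0^{-1}\big(t+Ch^{-d}s(t)\|u\|_\infty\big).$$
So there is $c_0>0$ such that

$$s(t)\le c_0h^d\quad\Longrightarrow\quad\|u\|_\infty\le2t/\delta_0.\tag{2.2}$$

The truncation $v=\operatorname{sgn}(u)(|u|-t)_+$ is a nondecreasing $1$-Lipschitz function of $u$. Therefore $\mathcal E(v,v)\le\mathcal E(u,v)=h^2\Lambda\langle u,v\rangle_{L^2(\rho)}$, and
$$\mathcal N(v)^2\le C(1+\Lambda)\|v\|_2\big(\|v\|_2+t\,s(t)^{1/2}\big).$$
Set $\sigma(t)=(1+\Lambda)^{d/2}s(t)$. If $s(t)>c_0h^d$, then (2.1) gives
$$\|v\|_2\le C_1\sigma(t)^{2/d}\big(\|v\|_2+t\,s(t)^{1/2}\big).$$
For $t'>t$ we have $(t'-t)^2s(t')\le\|v\|_2^2$. If also $C_1\sigma(t)^{2/d}\le1/2$, it follows that

$$\sigma(t')\le4C_1^2\Big(\frac t{t'-t}\Big)^2\sigma(t)^{1+4/d}.\tag{2.3}$$

Take $t_0=B(1+\Lambda)^{d/4}$ and $t_j=(2-2^{-j})t_0$, so that $\sigma(t_0)\le B^{-2}$. Suppose $s(2t_0)>c_0h^d$. For a large constant $B$, (2.3) applies at each $t_j$ and gives
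$$\sigma(t_{j+1})\le64C_1^2\,4^j\sigma(t_j)^{1+4/d}.$$
If $B$ is large enough, induction yields $\sigma(t_j)\le B^{-2}2^{-jd/2}$. This tends to zero, a contradiction. So $s(2t_0)\le c_0h^d$, and (2.2) proves (1.3) for $p=\infty$. The other exponents follow by interpolation. □

## 3 Construction of one localized eigenfunction

From now on $d\ge2$, and all functions are real.

**Proposition 3.1** *There are $\delta_*\in]0,1]$ and $C_*$ depending only on $d$, and for each $\delta\in]0,\delta_*]$ a number $A(\delta)\ge1$ depending only on $d$ and $\delta$, with the following property. Let $\Omega$ be a smooth bounded domain, $x_0\in\partial\Omega$, $r>0$ and $0<\kappa\le\delta$. There exist arbitrarily large $k$, and for each of them $V\in C^2_c(\mathbb R^d,\mathbb R^d)$, such that*

$$k|V|+|DV|\le C_*\delta\ \text{ on }\mathbb R^d,\qquad k|V|+|DV|\le C_*\kappa\ \text{ outside }B(x_0,4r),\tag{3.1}$$

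*and $k^2$ is a Neumann eigenvalue of $(I+V)(\Omega)$, with an eigenfunction satisfying*

$$\|u\|_2=1,\qquad k^2\int|x-x_0|^2u^2\,dx\le A(\delta).\tag{3.2}$$

It is essential that the constants do not depend on $\Omega$. In this section $C$ depends only on $d$, while $C(c)$ depends on $d$ and the displayed argument. The data $\Omega,r,\kappa,\delta$, and a length $\ell\ge1/\delta$ chosen below, are fixed before $k$. The symbols $O(\cdot)$ and $o(1)$ refer to $k\to\infty$. They, and the meaning of "$k$ large", may depend on all the fixed data.

We only consider those $k$ for which $k^2$ is at distance at least $k^{-d}$ from the Neumann spectrum of $\Omega$. By Weyl's law there are arbitrarily large such $k$. Take $x_0=0$ and set
$$\Gamma=\partial\Omega,\qquad\Omega_k=k\Omega,\qquad\Gamma_k=k\Gamma,\qquad n=d-1.$$
The Neumann resolvent $(\Delta+1)^{-1}$ then has norm at most $k^{d+2}$ on $L^2(\Omega_k)$.

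Let $y$ be the signed distance to $\Gamma_k$, positive in $\Omega_k$. A point $z$ near $\Gamma_k$ is written $(x,y)$, with $x$ its projection on $\Gamma_k$. Geodesic balls of the boundary are denoted $D(x,t)$. Fix a smooth even function $\zeta$ with $0\le\zeta\le1$, equal to $1$ on $[-1,1]$ and supported in $]-2,2[$.

The amplitude of the wave and the size of the deformation will be governed by

$$a(z)=\Big(1+\frac{|z|^2}{\ell^2}\Big)^{-d},\qquad b(z)=\kappa+\frac\delta{1+\operatorname{dist}(z,B(0,3kr))}.\tag{3.3}$$

We have $b\le2\delta$ everywhere and $b\ge\delta$ on $B(0,3kr)$. For $k$ large, $b\le2\kappa$ outside $B(0,4kr)$, and

$$|\partial^\alpha a|\le\frac{Ca}{\ell+|z|}\le Cab,\qquad1\le|\alpha|\le6.\tag{3.4}$$

With $N=2d+1$, the weight $W=ab$ satisfies

$$W(z)\le(1+|z-z'|)^NW(z'),\tag{3.5}$$

and so do $a$ and $b$.

For $s\in\frac12\mathbb N$, let $|F|_s(z)$ be the Hölder $C^s$ norm of $F$ on the part of its domain within distance $1$ of $z$. On $\Gamma_k$ we compute it in normal coordinates. For functions on $\overline\Omega_k$ or $\Gamma_k$, as appropriate, set

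$$\|F\|_{(s)}=\sup\frac{|F|_s}W,\qquad\|F\|_{(s,c)}=\sup\frac{e^{cy}|F|_s}W,\qquad\|G\|_-=\sup_{x\in\Gamma_k}\frac1{W(x)}\int_{D(x,1)}|G|.$$

The Neumann problem for $\Delta+1$ is not solvable with uniform bounds in these norms, because sources radiate. The next two lemmas reduce this obstruction to a smooth boundary term $R$. For boundary data, $R$ is essentially controlled by the weak norm $\|\cdot\|_-$.

**Lemma 3.2** *Let $c>0$. Let $F$ on $\mathbb R^n\times[0,\infty[$ and $G$ on $\mathbb R^n$ be supported in $\{|x|\le1\}$, with $|F|_{1/2}\le e^{-cy}$ and $|G|_{3/2}\le1$. There are $w$ and $R$, depending linearly on $(F,G)$, such that*
$$(\Delta+1)w=F,\qquad\partial_yw|_{y=0}=G-R,$$
$$|w|_{5/2}\le C(c)\langle x\rangle^{-N-d}e^{-cy/8},\qquad|R|_{5/2}\le C(c)\langle x\rangle^{-N-d}.$$
*If $F=0$, then $|R|_{5/2}\le C(c)\|G\|_{L^1}\langle x\rangle^{-N-d}$.*

*Proof* After Fourier transformation in $x$, the operator becomes $\partial_y^2-\mu^2$, where $\mu^2=|\xi|^2-1$. Let $\chi(\xi)$ be a smooth radial function, equal to $1$ where $\mu^2\le c^2/16$ and to $0$ where $\mu^2\ge c^2/4$. Define

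$$\hat w_1(\xi,y)=\chi\int_y^\infty\frac{\sinh\mu(s-y)}\mu\,\hat F(\xi,s)\,ds,$$

$$\hat w_2(\xi,y)=-(1-\chi)\Big(\frac{e^{-\mu y}}\mu\hat G(\xi)+\int_0^\infty\frac{e^{-\mu|y-s|}+e^{-\mu(y+s)}}{2\mu}\hat F(\xi,s)\,ds\Big),$$

with $\mu>0$ in the second formula. The equations hold for
$$w=w_1+w_2,\qquad R=\chi(D)G-\partial_yw_1|_{y=0}.$$

Each $\xi$-derivative of $\hat F(\cdot,s)$ is bounded by a constant times $e^{-cs}$, both in $L^\infty$ and in $L^2$. The functions $\mu^{-1}\sinh\mu t$ and $\cosh\mu t$ are entire in $\mu^2$. On $\operatorname{supp}\chi$, their $\xi$-derivatives are bounded by a polynomial in $t$ times $e^{ct/2}$. Hence $e^{cy}w_1$ and $e^{cy}\partial_yw_1$ are bounded in the Schwartz space of the variable $x$. The equation $\partial_y^2w_1=\chi(D)F-(\Delta_x+1)w_1$ gives the rest of the estimate for $w_1$. Since $\chi(D)$ has a Schwartz kernel, both estimates for $R$ follow as well.

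On $\operatorname{supp}(1-\chi)$ we have $\mu\ge c/4$. So the $\xi$-derivatives of $(1-\chi)\mu^{-1}e^{-\mu t}$ of order at most $N+d$ are bounded by $C(c)e^{-ct/8}$. By Plancherel's theorem,
$$\|\langle x\rangle^{N+d}w_2(\cdot,y)\|_{L^2}\le C(c)e^{-cy/8}.$$
Moreover, $w_2$ is an $H^1$ solution of the Neumann problem with data $(1-\chi(D))F$ and $(1-\chi(D))G$. Local Schauder estimates [8, Chap. 6] turn the $L^2$ bound into the stated one. □

**Lemma 3.3** *For $c>0$ and $k$ large, there are linear maps $w=S_c(F,G)$ and $R=R_c(F,G)$ such that $(\Delta+1)w=F$ in $\Omega_k$, $\partial_yw=G-R$ on $\Gamma_k$, and*

$$\|w\|_{(5/2)}+\|R\|_{(5/2)}\le C(c)\big(\|F\|_{(1/2,c)}+\|G\|_{(3/2)}\big),\tag{3.6}$$

$$\|R_1(0,G)\|_{(5/2)}\le C\|G\|_-+o(1)\|G\|_{(3/2)}.\tag{3.7}$$

*Proof* Normalize so that $\|F\|_{(1/2,c)}+\|G\|_{(3/2)}=1$. Take a maximal $\frac12$-separated set $\{x_i\}$ in $\Gamma_k$, and a partition of unity $\theta_i$ subordinate to the balls $D(x_i,1)$, with uniformly bounded derivatives. Normal coordinates at $x_i$, together with $y$, give a chart on $\{|x|,y\le4\sqrt k\}$. In this chart the metric differs from the standard one by $O(k^{-1/2})$, with all derivatives.

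Apply Lemma 3.2, with rate $c/2$, to the pair $\theta_i\zeta(2y/\sqrt k)F$, $\theta_iG$. By (3.5), these data have size at most $C(c)W(x_i)$. Call the results $w_i,R_i$ and set
$$w'=\sum_i\zeta\Big(\frac{|x|}{\sqrt k}\Big)\zeta\Big(\frac y{\sqrt k}\Big)w_i,\qquad R'=\sum_i\zeta\Big(\frac{|x|}{\sqrt k}\Big)R_i,$$
each term being read in its own chart. Then $\partial_yw'=G-R'$ exactly.

In the $i$th chart, $W(x_i)\le C\langle x\rangle^N(1+y)^NW(z)$. A geodesic ball of radius $t\le4\sqrt k$ contains at most $C(1+t)^n$ of the $x_i$. Since $d>n$, summation shows that $w',R'$ satisfy (3.6). If $F=0$, the last assertion of Lemma 3.2 gives $\|R'\|_{(5/2)}\le C(c)\|G\|_-$.

The error $F'=F-(\Delta+1)w'$ comes from the part of $F$ in $\{y\ge\sqrt k/2\}$, from derivatives of the cutoffs, and from the difference of the metrics. The same summation gives
$$\|F'\|_{(1/2,c/32)}=O(k^{-1/2}).$$
Repeat the construction with data $(F',0)$ and rate $c/32$, and continue. After $J$ steps, the terms added to $w',R'$ are $O(k^{-1/2})$ in $\|\cdot\|_{(5/2)}$, and the remaining error is $O(k^{-J/2})$ in $\|\cdot\|_{(1/2)}$.

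Remove this last error with the Neumann resolvent. On $\overline\Omega_k$ we have $\max W/\min W=O(k^N)$. So the resolvent bound and Schauder estimates show that the correction is $O(k^{N+2d+2-J/2})$ in $\|\cdot\|_{(5/2)}$. This is $o(1)$ for a fixed large $J$, and (3.6) and (3.7) follow. □

We next construct a wave that runs along all of $\Gamma_k$ and decays into the interior. Put $\sigma=\delta$ on $B(0,kr/3)$ and $\sigma=\kappa$ elsewhere.

**Lemma 3.4** *For $k$ large there is a smooth function $v$ on $\{y>-5\}$ with the following properties.*

(i) $|v|_6\le Ce^{-\sigma y}$ *and* $|(\Delta+1)v|_3\le o(1)e^{-\sigma y}$.

(ii) *The restriction of $\partial_yv$ to $\Gamma_k$ satisfies $|\partial_yv|_2\le Cb$.*

(iii) *For each $\epsilon>0$ there is $\eta>0$, depending only on $d$ and $\epsilon$, such that for $k$ large the set $\{|v|\le2\eta\}$ has measure at most $\epsilon$ in every ball $D(x,1)\subset\Gamma_k$.*

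*Proof* We take
$$v(x,y)=\zeta\Big(\frac y{\sqrt k}\Big)\sum_j\chi_j(x/k)\cos\big(k\psi_j(x/k)\big)\,e^{-\sigma_j(x/k)y}.$$
The finitely many functions $\chi_j,\psi_j,\sigma_j$ on $\Gamma$ will satisfy, on $\operatorname{supp}\chi_j$,

$$|\nabla\psi_j|^2=1+\sigma_j^2+O(1/k),\qquad\kappa\le\sigma_j\le\delta,\tag{3.8}$$

with $\sigma_j=\delta$ in $B(0,r)$ and $\sigma_j=\kappa$ outside $B(0,2r)$.

If $d=2$, use one term for each component of $\Gamma$, with $\chi_j$ its indicator and $\sigma_j=\kappa+(\delta-\kappa)\zeta(|x|/r)$. Let the arclength derivative of $\psi_j$ be $(1+\sigma_j^2)^{1/2}$ plus a constant of size $O(1/k)$, chosen to make $\cos k\psi_j$ single-valued.

If $d\ge3$, take a maximal $\tau$-separated set $\{p_j\}$ in $\Gamma$, with $\tau<r/4$ small and independent of $k$. Let $0\le\chi_j\le1$ equal $1$ on $D(p_j,\tau)$ and be supported in $D(p_j,2\tau)$. Each support meets at most $C$ others. The unit tangent spheres have positive dimension. So we can choose unit vectors $\omega_j\in T_{p_j}\Gamma$ one after another, with $|\omega_i\pm\omega_j|\ge2c_1$ whenever $i\neq j$ and the supports meet. Here $c_1>0$ depends only on $d$.

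Let $\psi_j^0$ be the geodesic distance from $\exp_{p_j}(-\iota\omega_j)$, where $\iota$ is half the injectivity radius of $\Gamma$. For $\tau$ small, $\nabla\psi_j^0$ is a unit vector within $c_1/2$ of $\omega_j$ on $\operatorname{supp}\chi_j$. Put $\sigma_j=\delta$ if this support meets $B(0,r)$, and $\sigma_j=\kappa$ otherwise. Finally set $\psi_j=(1+\sigma_j^2)^{1/2}\psi_j^0$.

In both cases, a derivative falling on $\chi_j$, $\sigma_j$, $\nabla\psi_j$ or the cutoff gains a factor $O(k^{-1/2})$. The metrics of the parallel surfaces differ from that of $\Gamma_k$ by $O(k^{-1/2})$ on $\operatorname{supp}v$. The remaining terms of $(\Delta+1)v$ carry the factor $\sigma_j^2-|\nabla\psi_j|^2+1$. Thus (3.8) gives (i). Property (ii) holds because differentiating in $y$ at $y=0$ multiplies the $j$th term by $-\sigma_j$.

On a unit ball of $\Gamma_k$, in normal coordinates, $v$ differs by $O(1/k)$ from a sum
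$$P(x)=\sum_j\beta_j\cos(\xi_j\cdot x+t_j)$$
of at most $C$ terms. Here $0\le\beta_j\le1$, $\max\beta_j=1$, $1\le|\xi_j|\le2$, and $|\xi_i\pm\xi_j|\ge c_1$ for $i\ne j$. Such sums form a compact family of nonzero analytic functions, depending only on $d$. If $P_i\to P$ in this family and $\eta_i\to0$, then within the unit ball
$$\limsup|\{|P_i|\le3\eta_i\}|\le|\{P=0\}|=0.$$
This proves (iii). □

Our approximate eigenfunction is $u_0=av$. Let $g=u_0|_{\Gamma_k}$. As we shall see, the main effect of moving the boundary to $\{y=f(x)\}$ is described by the tangential operator

$$Lf=\operatorname{div}(f\nabla g)+fg.\tag{3.9}$$

It satisfies $\|Lf\|_{(3/2)}\le C\|af\|_{(5/2)}$. It degenerates at the critical points of $g$, but it has an approximate right inverse in the weak norm, and by (3.7) this will be enough.

**Lemma 3.5** *For every $\epsilon>0$ there is $\ell_0$, depending only on $d$ and $\epsilon$, such that for $\ell\ge\ell_0$ and $k$ large there is a linear operator $\mathcal K$ with*

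$$\|a\mathcal KG\|_{(5/2)}\le C(\epsilon)\|G\|_{(5/2)},\qquad\|G-L\mathcal KG\|_-\le\epsilon\|G\|_{(5/2)}.\tag{3.10}$$

*Proof* On $\Gamma_k$ set $X=a^{-1}\nabla g$ and $\mathcal A\phi=\operatorname{div}(\phi X)+v\phi$. Then $Lf=\mathcal A(af)$ and $|X|_5\le C$. Let $\gamma_t$ be the flow of $X$. For $t\in\mathbb R$ define $P_t$ by

$$(P_t\phi)(\gamma_tx)\operatorname{Jac}\gamma_t(x)=\phi(x)\exp\Big(-\int_0^tv(\gamma_sx)\,ds\Big).\tag{3.11}$$

Then $\partial_tP_t\phi=-\mathcal AP_t\phi$.

Assume $\|G\|_{(5/2)}=1$, and take $\eta$ from Lemma 3.4(iii) for $\epsilon/2$. Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $]-\infty,1]$ and to $1$ on $[2,\infty[$. Put $G_\pm=\vartheta(\pm v/\eta)G$. Then $\|G-G_+-G_-\|_-\le\epsilon/2$. For $T>0$ define
$$a\mathcal KG=\int_0^T\big(P_tG_+-P_{-t}G_-\big)\,dt,$$
so that
$$L\mathcal KG=G_++G_--P_TG_+-P_{-T}G_-.$$

The function $g=av$ is nondecreasing along the flow. By (3.4), if $\ell\ge CT$, then $a$ changes by at most a factor $2$ in time $T$. Consequently $v\ge\eta/2$ on the forward orbits of $\operatorname{supp}G_+$ up to time $T$. Likewise $v\le-\eta/2$ on the backward orbits of $\operatorname{supp}G_-$. In both cases the exponential in (3.11) is a damping factor, and (3.5) gives
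$$\int_{D(x,1)}|P_{\pm T}G_\pm|\le e^{-\eta T/2}\int_{D(x,1+CT)}|G|\le C(1+T)^{n+N}e^{-\eta T/2}W(x).$$
Choose $T$, depending only on $d$ and $\epsilon$, so that the right side is at most $\epsilon W(x)/4$. This proves the second inequality in (3.10). The first follows from (3.11) and (3.5), since for $|t|\le T$ the displacement of $\gamma_t$ and its derivatives of order at most $4$ are bounded by $C(\epsilon)$. □

For pairs $(w,f)\in C^{5/2}(\overline\Omega_k)\times C^{5/2}(\Gamma_k)$ we use the complete norm
$$\|(w,f)\|=\|w\|_{(5/2)}+\|af\|_{(5/2)}.$$
Note that $|f|_{5/2}\le Cb\,\|(w,f)\|$.

**Lemma 3.6** *There is $\ell_0$, depending only on $d$, such that for $\ell\ge\ell_0$, $c>0$ and $k$ large there is a linear map $(w,f)=\mathcal S_c(F,G)$ with*
$$(\Delta+1)w=F\ \text{ in }\Omega_k,\qquad\partial_yw-Lf=G\ \text{ on }\Gamma_k,$$
$$\|(w,f)\|\le C(c)\big(\|F\|_{(1/2,c)}+\|G\|_{(3/2)}\big).$$

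*Proof* Set $\mathcal B\phi=R_1(0,\phi-L\mathcal K\phi)$. By (3.7) and (3.10),
$$\|\mathcal B\phi\|_{(5/2)}\le\big(C\epsilon+o(1)C(\epsilon)\big)\|\phi\|_{(5/2)}.$$
Fix $\epsilon$, depending only on $d$, so that $\mathcal B$ has norm at most $1/2$ for $k$ large. Put
$$\phi=(1-\mathcal B)^{-1}R_c(F,G),\qquad f=-\mathcal K\phi,\qquad w=S_c(F,G)+S_1(0,\phi-L\mathcal K\phi).$$
Then $(\Delta+1)w=F$ and
$$\partial_yw=G-R_c(F,G)+\phi-L\mathcal K\phi-\mathcal B\phi=G+Lf.$$
The estimate follows from (3.6) and (3.10). □

*Proof of Proposition 3.1* Let $F_0=(\Delta+1)u_0$ and $G_0=\partial_yu_0|_{\Gamma_k}$. Lemma 3.4 and (3.4) give

$$|u_0|_6\le Ca,\qquad|F_0|_3\le a\Big(\frac C{\ell+|z|}+o(1)\Big)e^{-\sigma y}\le CW,\qquad|G_0|_2\le CW.\tag{3.12}$$

Write $F_0=F_0'+F_0''$ with $F_0'=\zeta(8|z|/(kr))F_0$. Then
$$\|F_0'\|_{(1/2,\delta)}\le\frac C{\delta\ell}+o(1),\qquad\|F_0''\|_{(1/2,\kappa)}=o(1).$$
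Hence the pair
$$(w_0,f_0)=-\mathcal S_\delta(F_0',0)-\mathcal S_\kappa(F_0'',0)-\mathcal S_1(0,G_0)$$
has norm at most $C(\delta)/\ell+C+o(1)$. We now fix $\ell\ge\max(\ell_0,1/\delta)$, depending only on $d$ and $\delta$, so that the first term is at most $1$. For $k$ large,

$$\|(w_0,f_0)\|\le C_0,\tag{3.13}$$

where $C_0$ depends only on $d$.

Let $\|(w,f)\|\le2C_0$, so that $|f|_{5/2}\le Cb\le C\delta$. If $\delta_*$ is small, the map
$$\Phi_f(x,y)=(x,y+f(x)\zeta(y)),$$
extended by the identity, is a $C^{5/2}$ diffeomorphism of $\mathbb R^d$. It sends $\Omega_k$ to the domain bounded by $\{y=f(x)\}$. On that domain we seek an eigenfunction of the form
$$U=u_0+w\circ\Phi_f^{-1}.$$

Write $\Delta_fw=(\Delta(w\circ\Phi_f^{-1}))\circ\Phi_f$. The equation $(\Delta+1)U=0$ is equivalent to

$$(\Delta+1)w=-F_0+N_1(w,f),\qquad N_1=F_0-F_0\circ\Phi_f+(\Delta-\Delta_f)w.\tag{3.14}$$

The term $N_1$ is supported in $\{y\le2\}$.

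Let $\langle\cdot,\cdot\rangle_y$ be the metric on covectors of the parallel surface at height $y$. The Neumann condition reads
$$\partial_yU-\langle df,d_xU\rangle_y=0\quad\text{at }y=f(x).$$
By Taylor's formula, the contribution of $u_0$ to the left side is
$$G_0+f\,\partial_y^2u_0|_{y=0}-\nabla f\cdot\nabla g+E(f),$$
where
$$E(f)=f^2\int_0^1(1-t)\,\partial_y^3u_0(x,tf)\,dt-f\int_0^1\partial_y\langle df,d_xu_0\rangle_y\big|_{y=tf}\,dt.$$
At $y=0$ we have $\Delta=\partial_y^2+H\partial_y+\Delta_{\Gamma_k}$, where $H$ and its derivatives are $O(1/k)$. Thus
$$\partial_y^2u_0|_{y=0}=F_0-HG_0-\Delta_{\Gamma_k}g-g.$$
Near the boundary, $w\circ\Phi_f^{-1}(x,y)=w(x,y-f(x))$. The Neumann condition therefore becomes

$$\partial_yw-Lf=-G_0+N_2(w,f)\quad\text{on }\Gamma_k,\tag{3.15}$$

with
$$N_2=-f(F_0-HG_0)-E(f)+\langle df,d_xw\rangle_f-\langle df,df\rangle_f\,\partial_yw.$$

Both $N_1$ and $N_2$ vanish at $(0,0)$. The first involves derivatives of $w$ and $f$ of order at most two, and the second of order at most one. Each of their terms is a product of two factors. One depends smoothly on $f$ and its derivatives and vanishes with them, so it has size $Cb$. The other has size $CW$: it is $F_0$, $G_0$, a derivative of $F_0$ or of $w$, or $f$ times a derivative of $u_0$. Hölder spaces are algebras, and (3.12) supplies enough derivatives to take differences of the compositions. Since $b\le2\delta$, we obtain on the ball of radius $2C_0$

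$$\|N_1(w,f)-N_1(\tilde w,\tilde f)\|_{(1/2,1)}+\|N_2(w,f)-N_2(\tilde w,\tilde f)\|_{(3/2)}\le C\delta\,\|(w-\tilde w,f-\tilde f)\|.\tag{3.16}$$

By (3.13), (3.16) and Lemma 3.6, if $\delta_*$ is small in terms of $d$, then
$$(w,f)\longmapsto(w_0,f_0)+\mathcal S_1\big(N_1(w,f),N_2(w,f)\big)$$
is a contraction of this ball. Its fixed point solves (3.14) and (3.15). So $U$ solves $(\Delta+1)U=0$ on $\Phi_f(\Omega_k)$ with the Neumann condition, and

$$|U\circ\Phi_f-u_0|\le C\delta a,\qquad|U\circ\Phi_f|_{5/2}\le Ca.\tag{3.17}$$

Lemma 3.4(iii) gives a point of $D(0,1)$ where $|v|>2\eta$, with $\eta$ depending only on $d$. Since $|\nabla v|\le C$, we have $|v|\ge\eta$ within distance $\eta/C$ of that point. After decreasing $\delta_*$ once more, (3.17) yields

$$\int_{B(0,3)\cap\Phi_f(\Omega_k)}U^2\ge\frac1C,\qquad\int_{\Phi_f(\Omega_k)}|z|^2U^2\le C\int_{\mathbb R^d}|z|^2a^2\le C\ell^{d+2}.\tag{3.18}$$

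Set $V(x)=k^{-1}\Phi_f(kx)-x$, and let $u$ be the normalization of $U(kx)$. Then $k|V|+|DV|\le Cb(kx)$, which gives (3.1). By (3.18), inequality (3.2) holds with $A(\delta)=C\ell^{d+2}$. □

*Remark 1* Take $\kappa=\delta$ and let $k\to\infty$. By (3.17), (3.18) and the Arzelà–Ascoli theorem, a subsequence of the pairs $(f,U)$ converges locally. The limit consists of a function $f$ on $\mathbb R^{d-1}$ with $\|f\|_{C^2}\le C\delta$ and a nonzero Neumann solution of $(\Delta+1)U=0$ on $\{y>f(x)\}$ with $|U|+|\nabla U|\le Ca$. So the Neumann Laplacian above a graph of arbitrarily small slope can have an eigenvalue embedded in its essential spectrum $[0,\infty[$.

## 4 A proof of Theorem 1.2

The eigenvalue in Proposition 3.1 may be multiple, and a later deformation could then mix $u$ with eigenfunctions that are spread out. We first separate it from those.

**Lemma 4.1** *Suppose that a bounded Lipschitz domain $\Omega$ has a normalized Neumann eigenfunction $u$ with eigenvalue $\lambda>0$ and $\lambda\int|x|^2u^2\le A$, where $A\ge1$. Let $X\in C_c^\infty(\mathbb R^d,\mathbb R^d)$ equal $|x|^2x$ near $\overline\Omega$. For all small $t\ne0$, the domain $(I+tX)(\Omega)$ has a $C_dA$-localized eigenvalue, which tends to $\lambda$ as $t\to0$. The constant $C_d$ depends only on $d$.*

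*Proof* Pull the problem back to $\Omega$ and conjugate by the square root of the Jacobian. This gives an analytic self-adjoint family with form domain $H^1(\Omega)$ and compact resolvent. By the theorem of Rellich and Kato [12, Chap. VII], its eigenvalues near $\lambda$ form analytic branches $\lambda_i(t)$, with analytic orthonormal eigenfunctions $z_i(t)$. The $z_i(0)$ form a basis of the eigenspace $E$ of $\lambda$.

Differentiating the weak eigenvalue equation shows that this basis diagonalizes the form
$$Q(z)=2\int_\Omega DX\,\nabla z\cdot\nabla z-\int_\Omega\operatorname{div}X\,\big(|\nabla z|^2-\lambda z^2\big),$$
and that $Q(z_i(0))=-\lambda_i'(0)$.

Let $z\in E$ be normalized, and put $J(z)=\int|x|^2|\nabla z|^2$. Testing the equation against $|x|^2z$ gives

$$\lambda\int|x|^2z^2=J(z)+2\int z\,x\cdot\nabla z,\qquad\Big|\int z\,x\cdot\nabla z\Big|\le J(z)^{1/2}.\tag{4.1}$$

Since $DX=|x|^2I+2x\otimes x$ and $\operatorname{div}X=(d+2)|x|^2$, we get
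$$Q(z)=2J(z)+4\int(x\cdot\nabla z)^2+2(d+2)\int z\,x\cdot\nabla z.$$
Consequently

$$2J-2(d+2)J^{1/2}\le Q\le6J+2(d+2)J^{1/2}.\tag{4.2}$$

By (4.1) and (4.2), $Q(u)\le CA$. Let $E_0\subset E$ be the eigenspace of $Q$ for its smallest eigenvalue. Every normalized $z\in E_0$ has $Q(z)\le Q(u)$. The same inequalities then give $\lambda\int|x|^2z^2\le C'A$. The constants depend only on $d$.

Choose a branch with $z_i(0)\in E_0$. For small $t\ne0$, it can coincide only with branches that have the same derivative at $0$. The whole eigenspace of $\lambda_i(t)$ is therefore spanned by functions $z_j(t)$ with $z_j(0)\in E_0$. By continuity, $\lambda_i(t)$ is $2C'A$-localized. □

Let $\mathcal M$ be the set of maps $\Psi:\mathbb R^d\to\mathbb R^d$ for which $\Psi-I$ is bounded and $\frac12$-Lipschitz, with the metric
$$\operatorname{dist}(\Psi,\Psi')=\sup|\Psi-\Psi'|+\int_{\Omega_0}|D\Psi-D\Psi'|.$$
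Each $\Psi\in\mathcal M$ is a bi-Lipschitz homeomorphism that turns every chord by an angle at most $\pi/6$. Near each boundary point, $\Omega_0$ has interior and exterior cones with a fixed axis and half-angle as close to $\pi/2$ as we wish. So $\Psi(\Omega_0)$ has such cones with half-angle $\pi/4$, and is a Lipschitz domain.

**Lemma 4.2** *For $A,\Theta>0$, the set $\mathcal U(A,\Theta)$ of $\Psi\in\mathcal M$ such that $\Psi(\Omega_0)$ has an $A$-localized eigenvalue larger than $\Theta$ is open.*

*Proof* After pulling back to $\Omega_0$, the Neumann problem is given by the two forms
$$\int_{\Omega_0}|(D\Psi)^{-T}\nabla z|^2\det D\Psi,\qquad\int_{\Omega_0}z^2\det D\Psi,\qquad z\in H^1(\Omega_0).$$
Let $\Psi_j\to\Psi$. The coefficients are uniformly bounded and elliptic, and converge in measure. By the min-max principle, the upper limit of the $i$th eigenvalue for $\Psi_j$ is at most the $i$th eigenvalue for $\Psi$.

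Along a subsequence, orthonormal eigenfunctions of indices up to $i$ converge weakly in $H^1$ and strongly in $L^2$. Their limits are orthonormal eigenfunctions for $\Psi$. It follows that the $i$th eigenvalue converges. The variances converge along with the eigenfunctions. Thus, if the $i$th eigenvalue fails to be $A$-localized for infinitely many $\Psi_j$, it also fails for $\Psi$. □

We can now prove (i). Fix $\delta\le\delta_*$ with $C_*\delta\le\varepsilon/8$, and put $A=C_dA(\delta)$. Choose pairwise disjoint open balls $B_j$, $j\ge1$, centered at points $q_j\in\partial\Omega_0$. Starting from $\Psi_0=I$, we construct smooth maps $\Psi_j\in\mathcal U(A,j)$, each equal to $I$ outside a compact set, with

$$|D\Psi_j-D\Psi_{j-1}|\le\frac\varepsilon4\,1_{B_j}+2^{-j-2}\varepsilon,\tag{4.3}$$

$$\operatorname{dist}(\Psi_j,\Psi_{j-1})\le2^{-j}\min(\varepsilon,\tau_1,\dots,\tau_{j-1}).\tag{4.4}$$

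Here $\tau_i>0$ is chosen, by Lemma 4.2, so that the closed ball of radius $\tau_i$ about $\Psi_i$ lies in $\mathcal U(A,i)$. As the $B_j$ are disjoint, (4.3) ensures $|D\Psi_j-I|\le\varepsilon/2$ at every stage.

Given $\Psi_{j-1}$, apply Proposition 3.1 to $\Psi_{j-1}(\Omega_0)$ at $x_0=\Psi_{j-1}(q_j)$, with $B(x_0,4r)\subset\Psi_{j-1}(B_j)$. Take $r$ and $\kappa$ small, and then $k$ large with $k^2>j$. By (3.1), the map $(I+V)\circ\Psi_{j-1}$ satisfies (4.3) and (4.4) with room to spare. Compose it with the map $I+tX$ of Lemma 4.1, with origin at $x_0$ and $t$ small. The result belongs to $\mathcal U(A,j)$. By Lemma 4.2, a sufficiently close smooth $C^1$ approximation can serve as $\Psi_j$.

By (4.4), the $\Psi_j$ converge in $\mathcal M$ to a map $\Psi$ with $\sup|\Psi-I|\le\varepsilon$ and $\operatorname{Lip}(\Psi-I)\le\varepsilon/2$. Moreover $\operatorname{dist}(\Psi,\Psi_j)\le\tau_j$ for all $j$. So $\Psi$ belongs to every $\mathcal U(A,j)$, which proves (i).

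For (ii), use at stage $j$ the parameters $\kappa=\delta=\delta_j$, where $\delta_j\le\delta_*$ and $C_*\delta_j\le2^{-j-3}\varepsilon$. Take $\delta_j$ also small enough for (4.4). Put $A_j=C_dA(\delta_j)$, and choose $\Theta_j\ge j$ with $\omega\ge A_j$ on $]\Theta_j,\infty[$. Run the same construction with $\mathcal U(A_j,\Theta_j)$ in place of $\mathcal U(A,j)$. Now (4.3) holds without its first term, so the limit is a $C^1$ diffeomorphism. This proves (ii).

Finally, suppose that (iii) fails on a $C^1$ domain $\Omega$. There are then normalized eigenfunctions $u_j$, with eigenvalues $k_j^2\to\infty$, and points $x_j$ with $|u_j(x_j)|\ge ck_j^{d/2}$. The functions
$$U_j(z)=k_j^{-d/2}u_j(x_j+z/k_j)$$
have $H^1$ norm $\sqrt2$ on $k_j(\Omega-x_j)$. These domains are uniformly Lipschitz. The local boundedness estimate [8, Theorem 8.17], applied after flattening and reflection, shows that the mass of $U_j$ in $B(0,1)$ is bounded below.

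Along a subsequence, the domains converge either to $\mathbb R^d$ or, with boundaries converging locally in $C^1$, to a half-space. By local compactness, the $U_j$ have a nonzero limit $U\in H^1$. It solves $(\Delta+1)U=0$, with the weak Neumann condition in the half-space case. After even reflection in that case, we have a nonzero $L^2$ function on $\mathbb R^d$ whose Fourier transform is supported on the unit sphere. This is impossible, and Theorem 1.2 is proved. □

## 5 Application to the Metropolis algorithm

We now prove Theorem 1.3. The spectral convergence theorem [7, Theorem 1.2] assumes a quasi-regular boundary, which our domains need not have, so we argue with quadratic forms.

For constant $\rho$, the form of $h^{-2}(1-T_h)$ on $L^2(\Omega,dx)$ and its expected limit are

$$q_h(u)=\frac1{2h^{d+2}}\iint_{\Omega\times\Omega}\varphi\Big(\frac{x-y}h\Big)|u(x)-u(y)|^2\,dx\,dy,\qquad q(u)=\frac1{2(d+2)}\int_\Omega|\nabla u|^2.$$

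We use the following case of a theorem of Ponce [17, Theorem 1.2], which extends work of Bourgain, Brezis and Mironescu [3]. Let $\Omega$ be a bounded Lipschitz domain in dimension $d\ge2$, let $h\to0$ along a sequence, and suppose that $\|u_h\|_2$ and $q_h(u_h)$ are bounded. Then a subsequence converges in $L^2(\Omega)$ to some $u\in H^1(\Omega)$, and along it

$$q(u)\le\liminf q_h(u_h).\tag{5.1}$$

Conversely, let $u\in H^1(\Omega)$ and let $\tilde u\in H^1(\mathbb R^d)$ extend it. Jensen's inequality on segments and the identity $\int\varphi(z)z_1^2\,dz=1/(d+2)$ give

$$q_h(u)\le\frac1{2(d+2)}\int_{\Omega+B(0,h)}|\nabla\tilde u|^2\longrightarrow q(u).\tag{5.2}$$

Let $\nu_i(h)$ and $\nu_i$, $i\ge0$, be the min-max values of $q_h$ and $q$. By (5.2), $\limsup\nu_i(h)\le\nu_i$. For fixed $i$ and small $h$ we thus have $\nu_i(h)<\delta_0h^{-2}$, so $1-h^2\nu_i(h)$ is an eigenvalue of $T_h$.

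Take real orthonormal eigenfunctions $u_{0,h},\dots,u_{i,h}$. Any sequence $h\to0$ has a subsequence along which they converge in $L^2$ to orthonormal functions $u_0,\dots,u_i$. By (5.1),
$$q(u_l)\le\liminf\nu_l(h)\le\nu_l,\qquad0\le l\le i.$$
Induction on $l$ and the variational principle show that $u_l$ is an eigenfunction of $q$ with eigenvalue $\nu_l$. In particular $\nu_i(h)\to\nu_i$.

Now let $\lambda_j\to\infty$ be the $A$-localized eigenvalues of Theorem 1.2(i). Put $\Lambda_j=\lambda_j/(2(d+2))$, and choose $i$ with $\nu_i=\Lambda_j$. Every limit point of $u_{i,h}$ is a normalized Neumann eigenfunction with eigenvalue $\lambda_j$. The variance is continuous on the unit sphere of $L^2(\Omega)$. Hence there is $h_j>0$ such that
$$|\nu_i(h)-\Lambda_j|\le1,\qquad\operatorname{Var}(u_{i,h})<A/\lambda_j\qquad\text{for all }h\in]0,h_j].$$
Inequality (1.4) gives (1.5), with $c$ independent of $j$, $h$ and $p$. □
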